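# Which Vertices Must Be Opened? Instance-Optimal Exact Decoding for Sequence Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact decoders such as CarpeDiem use the scores of individual labels to avoid evaluating transitions, and their effort is governed by the number of vertices they open. We ask how many vertices must be opened on a given input, and whether one algorithm can come close to that number on all inputs.

CarpeDiem finds a best path to every layer. For this task we show that there is a unique smallest set of vertices to open, and we give an algorithm that opens exactly that set. With $K$ labels, CarpeDiem may open $\Omega(K)$ times as many.

When only the best complete path is required, no algorithm is optimal on every input. We determine the best attainable ratio, up to an absolute constant, from the shape of the label scores. It is $\Theta(1)$ for polynomially spaced scores, $\Theta(\log K/\log\log K)$ under Zipf's law, and $\Theta(K)$ in the worst case. If the label scores carry noise $\rho$ times smaller than the range of the transition scores, the best ratio is $\Theta(\rho/\log\rho)$, whereas that of CarpeDiem is $e^{\Omega(\rho)}$. One parameter-free algorithm attains all these ratios, for any sequence length and any Markov order.

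**Keywords:** Viterbi algorithm, sequence labeling, exact inference, instance optimality, smoothed analysis

## 1. Introduction

A sequential classifier labels $T$ events by finding a best path through a graph with $T$ layers and up to $K$ vertices per layer. Vertices carry *vertical* weights, which score single labels. Edges carry *horizontal* weights, which score pairs of consecutive labels. The Viterbi algorithm (Viterbi, 1967) evaluates all the horizontal weights. When these depend on the observations, there are $\Theta(TK^2)$ different numbers to compute.

CarpeDiem (Esposito and Radicioni, 2009) avoids much of this work. Given the vertical weights and an upper bound on the horizontal ones, it *opens* some vertices and never looks at the edges of the others. Its authors bound its running time in terms of the numbers of open vertices. They also propose reading those numbers as a measure of how much sequential information matters in each part of the input.

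This raises a question. Is an open vertex a fact about the input, or an accident of the algorithm? More precisely, which vertices must *every* exact decoder open, and can a decoder avoid opening many more?

We answer it for two tasks. If a best path to every layer is required, the necessary vertices are given by an explicit formula, and nothing else need be opened. If only the best complete path is required, a decoder can choose between different ways of proving its answer, and it may choose badly. General techniques lose a factor of $T$ here. We remove the dependence on $T$ and prove that the loss which remains is unavoidable.

Section 2 defines the model and Section 3 discusses earlier work. Section 4 presents the algorithms, an example and the theorems. Section 5 applies them to feature-based models, and Section 6 compares them with CarpeDiem and $A^*$. Appendices A, B and C prove soundness, the upper bounds and the lower bounds.

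## 2. Preliminaries

The graph has layers $V_1,\dots,V_T$, with $T\ge2$ and $2\le|V_t|\le K$. Consecutive layers are completely connected. A vertex $v$ has weight $S^0_v$, and an edge $(u,v)$ has weight $S^1_{v,u}$. We are given a strict upper bound $S^{1*}$ on the horizontal weights. Any non-strict bound becomes strict after an arbitrarily small increase.

**Definition 1 (Costs).** *The* deficit *of $v\in V_t$ and the* cost *of an edge are*
$$c(v)=\max_{u\in V_t}S^0_u-S^0_v\ \ge 0,\qquad w(u,v)=S^{1*}-S^1_{v,u}\ >0 .$$
*The cost of a path is the sum of its deficits and edge costs. We write $d(a,b)$ for the least cost of a path on layers $a,\dots,b$, and put $d(a,b)=0$ if $a>b$.*

Maximizing reward is the same as minimizing cost. Each layer is sorted by deficit, with ties broken in a fixed way. The list $0=c_1\le c_2\le\cdots$ is the *profile* of the layer. We put
$$n_t(x)=|\{v\in V_t: c(v)<x\}|.$$

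**Definition 2 (Decoders).** *A* decoder *receives all deficits, reads edge costs adaptively, and returns an optimal path on $[1,T]$. It must be correct for every positive $w$. A* prefix decoder *returns an optimal path on $[1,t]$ for every $t$. A vertex is* opened *if an edge incident to it is read. A randomized decoder is a probability distribution over decoders.*

CarpeDiem is a prefix decoder, and the vertices it opens in this sense are those it opens in its own sense.

**Definition 3 (Price).** *Fix $p\in[1,2]$. A run that opens $k_t$ vertices in layer $t$ has* price *$\sum_t k_t^p$. For a given input, $\mathrm{OPT}$ is the least price that any decoder pays on it.*

The choice $p=1$ counts vertices and is the one used in the abstract. The choice $p=2$ gives, within a factor of two, the sum $\sum_t(k_t^2+k_tk_{t-1})$ in the running time analysis of CarpeDiem. The decoder that attains $\mathrm{OPT}$ may be designed for that one input. All hidden constants are absolute unless stated otherwise.

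## 3. Related Work

Several exact decoders followed CarpeDiem. Staggered decoding (Kaji et al., 2010) merges the inactive labels of a layer into one optimistic label, and activates more labels when the best path uses it. Related methods include coarse-to-fine dynamic programming (Raphael, 2001) and column generation (Belanger et al., 2012). Their savings are demonstrated experimentally, and we know of no comparison with the least work possible on each input. Our reduced graph is taken from this line of work. Cairo et al. (2016) and Backurs and Tzamos (2017) study a different issue, the worst-case time for a fixed transition matrix.

Evaluating the unknown parts of an optimistically best path is also the principle of shortest path discovery (Szepesvári, 2004) and of LazySP (Dellin and Srinivasa, 2016). Our first algorithm uses a vertex version of the latter's Reverse selector. Thraves Caro et al. (2014) study the ratio between the edges queried and the edges needed. Haghtalab et al. (2018) show that some selector is optimal on each input, but that selector knows the hidden data. Ours do not.

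Instance optimality is due to Fagin et al. (2003). Their threshold algorithm and the rank join algorithms of Schnaitter and Polyzotis (2008) scan sorted lists, as CarpeDiem does. Their ratios grow with the number of lists, which here is $T$. The generic bound for covering problems (Koufogiannakis and Young, 2013) is the number of variables in a constraint, which is again $T$. Instance optimality of bidirectional Dijkstra (Haeupler et al., 2025) concerns graphs whose structure is itself unknown.

We borrow random selection in inverse proportion to price from Pitt (1985). We borrow the analysis of perturbed inputs from Spielman and Teng (2004) and Becchetti et al. (2006). The new ingredients are the formula for the necessary vertices, the selection rule of Algorithm 2 with its analysis, and the matching lower bounds.

## 4. The Algorithms

Nothing is known about the edges of a closed vertex, so it might join the best path on its left to the best path on its right almost for free. Closed vertices therefore cut the problem into independent intervals. Both algorithms rest on this observation.

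They maintain a set $O$ of open vertices and read every edge with both ends in $O$. Initially $O$ consists of the vertices of deficit zero.

**Definition 4 (Candidates).** *The* optimistic cost *$\mathrm{low}_O(P)$ of a path is the sum of its deficits and of the costs of its edges with both ends in $O$. A* candidate *on $[1,t]$ is a path of least optimistic cost, with ties resolved in favor of fewer closed vertices. We require each of its closed vertices to be the first closed vertex of its layer.*

The last requirement loses nothing. Candidates can thus be found in a reduced graph that keeps one closed vertex per layer.

### 4.1 Algorithm 1 – A Best Path to Every Layer

> For $t=2,\dots,T$:
> 1. Find a candidate $P$ on $[1,t]$.
> 2. If $P$ is entirely open, report it and move to the next $t$.
> 3. Otherwise open the **last** closed vertex of $P$ and return to step 1.

For $t=1$ any vertex of deficit zero is reported.

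### 4.2 Algorithm 2 – A Best Complete Path

The vertex of rank $j$ in its layer has marginal price $\pi(v)=j^p-(j-1)^p$.

> 1. Find a candidate $P$ on $[1,T]$. If it is entirely open, return it.
> 2. Let $v_1,\dots,v_m$ be the closed vertices of $P$, in order. Put $a_l=c(v_l)$, $a_0=a_{m+1}=0$, and $r_l=a_{l-1}+a_l+a_{l+1}$.
> 3. Open one $v_l$, chosen with probability proportional to $r_l/\pi(v_l)$, and return to step 1.

The score $r_l$ includes the deficits of the neighboring closed vertices, however distant their layers. Suppose that a stretch of closed vertices need not be opened. We will show that their total excess deficit is at most the sum of the deficits at the two ends of the stretch. The rule passes that amount to the needed vertices just outside.

### 4.3 Example

Let $K\ge3$ and give every layer the profile $0,1,\dots,K-1$. An edge between two vertices of deficit zero costs $3/2$. All other edges cost $K$.

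At $t=2$ the open path costs $3/2$. Replacing either of its vertices by the closed vertex of deficit $1$ gives optimistic cost $1$, so Algorithm 1 opens both of these.

At $t=3$ the best open path costs $3$. The vertex of deficit $2$ in layer 2 offers optimistic cost $2$, and the vertex of deficit $1$ in layer 3 offers $5/2$. Both are opened.

In the end two vertices are open in the first and last layers, and three in every other layer.

### 4.4 Algorithm Properties

The first theorem settles the task that CarpeDiem performs.

**Theorem 1.** *Let*
$$\tau_s=\max_{s\le t\le T}\bigl[d(1,t)-d(1,s-1)-d(s+1,t)\bigr],\qquad N=\bigcup_s\{v\in V_s:c(v)<\tau_s\}.$$
*Every prefix decoder opens all of $N$. Algorithm 1 is a prefix decoder and opens exactly $N$.*

For the complete path, the thresholds of different layers can be traded against each other. For $H\subseteq[1,T]$, let $f(H)$ be the sum of $d$ over the *gaps* of $H$, that is, the maximal intervals of $[1,T]\setminus H$. Call $\theta\in[0,\infty]^T$ *feasible* if
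$$\sum_{t\in H}\theta_t+f(H)\ \ge\ d(1,T)\qquad\text{for every }H. \tag{1}$$
Write $\Pi(\theta)=\sum_t n_t(\theta_t)^p$. Lemma 3 shows that $\mathrm{OPT}$ is the minimum of $\Pi$ over feasible vectors.

**Theorem 2.** *Algorithm 2 is a randomized decoder. For every feasible $\theta$ and every $\varepsilon\in(0,1)$, its expected price is at most*
$$3\,\Pi\!\left(\frac{\theta}{1-\varepsilon}\right)+\frac3\varepsilon\,\Pi(\theta).$$
*If all edge costs are at most $\Delta$, the first term may be replaced by $3\,\Pi(\theta+2\varepsilon\Delta)$, where the constant is added to each coordinate. A deterministic variant satisfies the same bounds.*

The algorithm knows none of $\theta$, $\varepsilon$ and $\Delta$. A first consequence needs no assumption on the vertical weights.

**Corollary 1.** *Let $w\le\Delta$ and $0<\delta<4\Delta$. The expected price of Algorithm 2 is at most $3+12\Delta/\delta$ times that of any decoder which is given the looser bound $S^{1*}+\delta$.*

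Against decoders with the same bound, the obstacle is a large group of labels with nearly equal deficits.

**Definition 5 (Crowding).** *The* crowding *$\chi$ of a profile is the largest of $2$ and the numbers*
$$\min\left\{\Bigl(\frac{k'}{k}\Bigr)^p,\ \frac{c_{k'}}{c_{k'}-c_{k+1}}\right\},\qquad 1\le k<k',\quad c_{k+1}>0,$$
*where a zero denominator gives $\infty$.*

**Theorem 3.**

*(a) If every layer has crowding at most $\chi$, the expected price of Algorithm 2 is at most $6\chi\cdot\mathrm{OPT}$, whatever the horizontal weights.*

*(b) Take any profile of crowding $\chi$ and any randomized decoder. There is an input with $O(\chi)$ layers, each carrying an initial segment of that profile, on which the expected price is $\Omega(\chi)\cdot\mathrm{OPT}$.*

Consider any family of profiles that is closed under dropping the least promising labels. By Theorem 3, its optimal ratio is the supremum of its crowdings, up to an absolute constant. The table gives three cases. The scale $s>0$ may differ between layers.

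| Profile, at most $K$ labels | Optimal ratio |
|---|---|
| $c_j=s(j-1)^a$, fixed $a>0$ | $\Theta(1)$, depending on $a$ |
| $c_j=s\ln j$ (Zipf's law) | $\Theta(\log K/\log\log K)$ |
| unrestricted | $\Theta(K^p)$ |

Noise spreads out a crowd, and the next theorem measures the effect.

**Theorem 4.** *Add $\sigma Z_v$ to arbitrary vertical weights, where the $Z_v$ are independent with density $e^{-|z|}/2$. Let $w\le\Delta$ and $\rho=\Delta/\sigma\ge2$.*

*(a) The expected ratio between the price of Algorithm 2 and $\mathrm{OPT}$ is $O(\rho/\log\rho)$, even if $w$ is chosen after the noise.*

*(b) For every randomized decoder there is an input, fixed before the noise, on which the expected ratio is $\Omega(\rho/\log\rho)$.*

Finally, one may count individual edges. For bounded crowding, Algorithm 2 has the optimal ratio in this measure too.

**Theorem 5.**

*(a) With $p=1$ and crowding at most $\chi$, Algorithm 2 reads in expectation at most $12\chi K$ times as many edges as any decoder.*

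*(b) Every randomized decoder has ratio $\Omega(K)$ in edges read, even when all deficits are zero.*

Both algorithms can be implemented in $O(TK\log K+L\kappa^3\log T)$ operations, where $L$ vertices are opened in all and at most $\kappa$ in one layer. When $\kappa$ is large, this bookkeeping can exceed the time of the Viterbi algorithm. Our optimality claims concern the vertices opened and the weights evaluated.

## 5. Grounding Feature-Based Models on the Algorithms

In a linear model with boolean features, such as that of Collins (2002), reading an edge means evaluating the horizontal features for one pair of labels at one position. Any number above the sum of the positive horizontal feature weights can serve as $S^{1*}$. The crowding can be computed from the vertical weights, so the guarantee of Theorem 3 is known before any horizontal feature is evaluated.

Esposito and Radicioni close by suggesting an extension to higher Markov orders. Suppose that every window of $2,\dots,r+1$ consecutive vertices has a hidden positive cost, and that reading a window opens its vertices. Let $\mathrm{low}_O$ count the windows that are entirely open.

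A window with vertices on both sides of a closed vertex contains that vertex, so closed vertices still separate the path. Facts (2)–(4) below therefore hold, and Lemmas 1–4 keep their proofs with windows in place of edges. Hence Theorems 1, 2, 3(a) and 4(a) hold for every $r$ with the same constants. Here $2\Delta$ is to be read as a bound on the total cost of the windows of a path that contain a given vertex. The running time bound above is for first-order models only.

## 6. Comparison with Related Algorithms

### 6.1 CarpeDiem

**Proposition 1.** *On the example of Section 4.3 with $T\ge3$, CarpeDiem opens $\Omega(K)$ times as many vertices as Algorithm 1, and reads $\Omega(K^2)$ times as many edges. In the model of Theorem 4, for large $\rho$, its expected ratio can be $e^{\Omega(\rho)}$.*

**Proof** Suppose that each layer has one vertex of deficit zero. Let the edges between these vertices cost $g$, and let all other edges cost $M\ge g$. Suppose also that the second deficit in each layer is below $g$, and that all deficits are at most $M$. Then $d(a,b)=g(b-a)$ for $a\le b$, so $\tau_s\le2g$.

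In layer $t\ge2$, the forward strategy of CarpeDiem opens the second vertex $v$, because $d(1,t-1)+c(v)<d(1,t)$. The best way into $v$ costs $d(1,t-1)+M$. For $t\ge3$, the backward strategy therefore opens every $u\in V_{t-1}$ with
$$d(1,t-2)+c(u)<d(1,t-1)+M,$$
which is the whole layer. Layer 1 is opened at initialization. So all vertices of layers $1,\dots,T-1$ are opened, and each vertex of layers $2,\dots,T-1$ scans an entirely open preceding layer.

In Section 4.3, Algorithm 1 opens fewer than $3T$ vertices and reads fewer than $9T$ edges. This proves the first claim.

For the second, take $T=K=\lfloor e^{\rho/200}/2\rfloor$, $g=\Delta/5$ and $M=\Delta$. Give each layer the unperturbed weights $0,-\Delta/10,-\Delta/2,\dots,-\Delta/2$. With probability at least $3/4$, no perturbation exceeds $\Delta/100$ in absolute value. The assumptions above then hold, and $N$ has at most two vertices per layer. The ratio is $\Omega(K)$. ∎

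### 6.2 Relations with $A^*$

Esposito and Radicioni found that $A^*$ performed poorly with their heuristic, and left open whether a better heuristic would help. No admissible heuristic computed only from the vertical weights and $S^{1*}$ gives guarantees like ours.

Indeed, edge costs may be arbitrarily small, so such a heuristic never estimates a positive remaining cost. Then $A^*$ expands every vertex reachable at cost below $d(1,T)$. In Section 4.3 this includes all vertices of the first $T-2K$ layers.

## 7. Conclusions

When a best path to every layer is required, the number of open vertices can be made a property of the input alone. The counts $n_s(\tau_s)$ are then a measure of sequential difficulty that does not depend on the decoder. When only the complete path is required, some loss is unavoidable. Crowding determines its order, and a three-term selection rule attains it.

We have not tested the algorithms experimentally. It remains open whether the same guarantees can be achieved with bookkeeping nearly linear in the number of edges read.

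## Appendix A. Soundness

We use three elementary facts. First, restricting an optimal path to disjoint intervals $[a_i,b_i]$ gives
$$\sum_i d(a_i,b_i)\le d(1,T),\qquad d(1,s-1)+d(s+1,T)<d(1,T). \tag{2}$$
The second inequality is strict because at least one edge is dropped.

Second, if the closed vertices of $P$ are $v_1,\dots,v_m$ and occupy the layers $H$, then
$$\mathrm{low}_O(P)\ \ge\ \sum_l c(v_l)+f(H), \tag{3}$$
because the pieces of $P$ in the gaps are entirely open.

Third, take closed vertices $v_1,\dots,v_m$ in distinct layers forming a set $H$. Filling each gap optimally gives a path $Q$ with
$$\mathrm{low}_O(Q)\ \le\ \sum_l c(v_l)+f(H). \tag{4}$$
Facts (3) and (4) also hold within any interval of layers.

**Lemma 1.** *Suppose that a procedure returns an optimal path on $[1,t]$, $t\ge2$, for every positive $w$. If it opens $O$ on some input, then it has read all edges of the returned path, and $\mathrm{low}_O(Q)\ge d(1,t)$ for every path $Q$ on $[1,t]$.*

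**Proof** If an edge of the returned path were unread, we could raise its cost until a path avoiding it became cheaper. The run would not change, so the answer would be wrong.

The returned path therefore costs $d(1,t)$ whatever the unread costs are. If $\mathrm{low}_O(Q)<d(1,t)$, give all unread edges a sufficiently small positive cost. Read edges have both ends in $O$, so $Q$ now costs less than $d(1,t)$. This is again a contradiction. ∎

**Lemma 2.** *Let $P$ be a candidate on $[1,t]$, $t\ge2$. If $P$ is entirely open, then it is optimal and every path on $[1,t]$ has optimistic cost at least $d(1,t)$. Otherwise $\mathrm{low}_O(P)<d(1,t)$.*

**Proof** The optimistic cost of a path is at most its cost, with equality exactly when the path is entirely open. This gives the first claim.

For an optimal path $P^*$ we have $\mathrm{low}_O(P)\le\mathrm{low}_O(P^*)\le d(1,t)$. If equality holds throughout, then $P^*$ is entirely open. By the tie rule, so is $P$. ∎

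Every unsuccessful round opens a new vertex. Both algorithms therefore terminate, and Lemma 2 shows that their answers are correct.

**Proof of Theorem 1** Suppose that a prefix decoder leaves $v\in N\cap V_s$ closed. For some $t\ge s$,
$$d(1,s-1)+c(v)+d(s+1,t)<d(1,t). \tag{5}$$
Here $t\ge2$, since $d(1,1)=0$. By (4), this contradicts Lemma 1.

It remains to show that Algorithm 1 opens only vertices of $N$. The initial vertices belong to $N$, because (2) gives $\tau_s>0$.

During stage $t$, every path on $[1,s]$ with $s<t$ has optimistic cost at least $d(1,s)$. This is trivial for $s\le1$. For other $s$ it held at the end of stage $s$, and optimistic costs only increase.

Let $v\in V_s$ be the last closed vertex of a candidate $P$ in stage $t$. The part of $P$ after $v$ is entirely open. Hence
$$d(1,s-1)+c(v)+d(s+1,t)\ \le\ \mathrm{low}_O(P)\ <\ d(1,t).$$
This is (5), so $v\in N$. ∎

## Appendix B. Complexity

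**Lemma 3.** *If $\mathrm{low}_O(P)\ge d(1,T)$ for all complete paths $P$, then $\mathrm{OPT}\le\sum_t|O\cap V_t|^p$. Moreover, $\mathrm{OPT}$ is the minimum of $\Pi(\theta)$ over feasible $\theta$. Feasible vectors have positive coordinates, so $\mathrm{OPT}\ge T$.*

**Proof** Consider the decoder that first reads the edges within $O$. If an entirely open path minimizes $\mathrm{low}_O$, it returns that path. Otherwise it reads everything. This decoder is always correct. On the given input an optimal path has optimistic cost equal to its cost, so it is entirely open and the first case applies.

If $\theta$ is feasible, then by (3) the set $O=\bigcup_t\{v\in V_t:c(v)<\theta_t\}$ satisfies the hypothesis. Hence $\mathrm{OPT}\le\Pi(\theta)$.

Conversely, let a decoder open $O$. Let $\theta_t$ be the least deficit of a closed vertex in layer $t$, or $\infty$ if there is none. By (4) and Lemma 1, $\theta$ is feasible, and $n_t(\theta_t)\le|O\cap V_t|$.

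Positivity follows from (1) with $H=\{t\}$ and from (2). ∎

The next lemma is the main step.

**Lemma 4.** *Let $\theta$ be feasible. Let a candidate on $[1,T]$ have closed vertices of deficits $a_1,\dots,a_m$ in layers $s_1<\dots<s_m$. For $1\le i\le j\le m$, let $E$ be the set that contains $i$ if $i>1$, contains $j$ if $j<m$, and contains nothing else. Then*
$$\sum_{l=i}^{j}(a_l-\theta_{s_l})\ \le\ \sum_{l\in E}a_l .$$

**Proof** Put $\alpha=s_i$ if $i>1$, and $\alpha=0$ otherwise. Put $\beta=s_j$ if $j<m$, and $\beta=T+1$ otherwise. If $\alpha=\beta$ the claim is immediate, so assume $\alpha<\beta$.

Let $H=\{s_i,\dots,s_j\}$, and let $f^\circ$ be the sum of $d$ over the gaps of $H$ lying strictly between $\alpha$ and $\beta$. Thus
$$f(H)=d(1,\alpha-1)+f^\circ+d(\beta+1,T).$$
By (1) and (2),
$$\sum_{l=i}^j\theta_{s_l}+f^\circ\ \ge\ d(\alpha+1,\beta-1).$$

Let $P^\circ$ be the part of the candidate strictly between $\alpha$ and $\beta$. On each side it meets either a closed vertex or the end of the sequence. Replacing $P^\circ$ therefore changes no other term of the optimistic cost. Minimality of the candidate and (3) give
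$$d(\alpha+1,\beta-1)\ \ge\ \mathrm{low}_O(P^\circ)\ \ge\ \sum_{l\in[i,j]\setminus E}a_l+f^\circ .$$
The last two displays prove the claim. ∎

**Proof of Theorem 2** In a given round, call an index $l$

- *needed* if $a_l<\theta_{s_l}$;
- *near* if $(1-\varepsilon)a_l<\theta_{s_l}$;
- *far* if it is not near.

An index that is not needed has $a_l-\theta_{s_l}\ge0$. A far index has $a_l-\theta_{s_l}\ge\varepsilon a_l$.

Apply Lemma 4 to each maximal run of indices that are not needed. Each element of its set $E$ is adjacent to a needed index. Summing over the runs gives
$$\varepsilon\sum_{\text{far}}a_l\ \le\ \sum_{\text{needed}}(a_{l-1}+a_{l+1})\ \le\ \sum_{\text{needed}}r_l .$$
Since $\sum_l r_l\le3\sum_l a_l$ and $a_l\le r_l$, we obtain
$$\sum_l r_l\ \le\ 3\sum_{\text{near}}r_l+\frac3\varepsilon\sum_{\text{needed}}r_l . \tag{6}$$

Let $R=\sum_l r_l/\pi(v_l)$, which is positive because closed vertices have positive deficits. Given the past, the expected price paid for $v_l$ in this round is $r_l/R$. Divide (6) by $R$, sum over the at most $TK$ rounds, and take expectations. The expected price of all rounds is at most $3$ times the expected price paid for near vertices, plus $3/\varepsilon$ times that paid for needed vertices.

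Each vertex is paid for at most once. Needed vertices have total price at most $\Pi(\theta)$. Near vertices and the initial vertices together have total price at most $\Pi(\theta/(1-\varepsilon))$. This proves the first bound.

If $w\le\Delta$, then $a_l\le2\Delta$. Otherwise replacing $v_l$ by a vertex of deficit zero would improve the candidate. A near index then satisfies $a_l<\theta_{s_l}+2\varepsilon\Delta$, which proves the second bound.

For the deterministic variant, keep a credit for each vertex. In each round raise the credits of the $v_l$ at rates $r_l$ until one reaches its marginal price, and open that vertex. No credit exceeds the corresponding price, and every vertex opened in a round is fully paid for by its credit. Summing (6) over the credit increments gives the same bounds. ∎

**Proof of Corollary 1** The looser bound replaces $w$ by $w+\delta$. Let $\theta$ be an optimal feasible vector for those costs.

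The change increases $d(1,T)-f(H)$ by $\delta$ times the number of pairs of consecutive layers that meet $H$. There are at least $|H|/2$ such pairs. Hence $\theta-\delta/2$ is feasible for $w$. Apply the second bound of Theorem 2 to it, with $\varepsilon=\delta/(4\Delta)$. ∎

**Proof of Theorem 3(a)** Take an optimal feasible $\theta$ and $\varepsilon=1/\chi$. In layer $t$, put $k=n_t(\theta_t)\ge1$ and $k'=n_t(\theta_t/(1-\varepsilon))$.

If $k'>k$, then $c_{k+1}\ge\theta_t>(1-\varepsilon)c_{k'}$, so $c_{k'}/(c_{k'}-c_{k+1})>\chi$. Definition 5 then forces $(k'/k)^p\le\chi$. Hence $\Pi(\theta/(1-\varepsilon))\le\chi\,\Pi(\theta)$, and Theorem 2 gives the bound $6\chi\cdot\mathrm{OPT}$. ∎

The entries of the table are obtained as follows.

- For $c_j=s(j-1)^a$, the first term of Definition 5 is at most $9$ if $k'<3k$. Otherwise the second is at most $1/(1-2^{-a})$.
- For $c_j=s\ln j$ and $x=k'/k\ge4$, the minimum is at most $\min\{x^p,\ln K/\ln(x/2)\}=O(\log K/\log\log K)$. The choice $k'=K$, $k=\lfloor K/\ln K\rfloor$ attains this order.
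- Always $\chi\le K^p$, with equality for the profile $0,1,\dots,1$.

**Lemma 5.** *Under the noise of Theorem 4, let $x>0$ and $B=e^x$. For each layer there is a random variable $Y_t\ge0$ with $\mathbb E\,Y_t^2=O(B^2)$ such that, simultaneously for all $y\in[0,\infty]$,*
$$n_t(y+\sigma x)\le 8B\,n_t(y)+Y_t .$$

**Proof** Let $\nu(z)$ count the perturbed weights above $z$ in the layer, and let $\mu(z)=\mathbb E\,\nu(z)$. The noise density changes by a factor of at most $B$ under a shift by $x$, so $\mu(z-\sigma x)\le B\mu(z)$. It suffices to prove $\nu(z-\sigma x)\le8B\nu(z)+Y_t$ for all $z$.

Let $\ell$ be the least integer with $2^\ell\ge|V_t|$. Define $z_j$ by $\mu(z_j)=2^j$ for $0\le j<\ell$, and put $z_\ell=-\infty$.

The variable $U_j=\nu(z_j-\sigma x)$ is a sum of independent indicators with mean at most $B2^j$. Its factorial moments are bounded by the powers of its mean. Hence $\mathbb E\,U_j^4\le15(B2^j)^4$.

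For $j<\ell$, let $F_j$ be the event that $\nu(z_j)<2^{j-1}$ or $U_{j+1}>B2^{j+2}$. Chernoff bounds give
$$\Pr(F_j)\le e^{-2^j/8}+e^{-B2^{j+1}/3}\le2e^{-2^j/8}.$$

For $z\in[z_{j+1},z_j]$ we have $\nu(z-\sigma x)\le U_{j+1}$, and outside $F_j$ this is at most $8B\nu(z)$. For $z\ge z_0$ we have $\nu(z-\sigma x)\le U_0$. We may therefore take $Y_t=U_0+\sum_{j<\ell}U_{j+1}\mathbf 1_{F_j}$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\|Y_t\|_2\le 2B+\sum_{j\ge0}B2^{j+2}\bigl(2e^{-2^j/8}\bigr)^{1/4}=O(B).\qquad∎$$

**Proof of Theorem 4(a)** Put $x=(\ln\rho)/4$ and $\varepsilon=x/(2\rho)$, so that $2\varepsilon\Delta=\sigma x$. Fix the noise and any $w\le\Delta$, and let $\theta$ be an optimal feasible vector. By Theorem 2 and Lemma 5, the expected price is at most
$$3\sum_t\bigl(8B\,n_t(\theta_t)+Y_t\bigr)^p+\frac{6\rho}{x}\,\mathrm{OPT}.$$
Since $\mathrm{OPT}\ge T$, the ratio is at most
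$$6(8B)^p+\frac6T\sum_tY_t^p+\frac{6\rho}x .$$
This expression does not depend on $w$. As $B^p\le\sqrt\rho$, its expectation is $O(\rho/\log\rho)$. ∎

**Proof of Theorem 5(a)** Algorithm 2 reads $\sum_tk_tk_{t+1}\le K\sum_tk_t$ edges. Every decoder reads at least $\mathrm{OPT}/2$ edges. Apply Theorem 3(a). ∎

**Running time.** Sort the layers and build a balanced binary tree over them. At each node, store a best path in the reduced graph for each pair of endpoints of its interval. Represent that path by pointers to its two halves, its optimistic cost, its number of closed vertices, and its first and last closed vertex. A node is computed from its children in $O(\kappa^3)$ operations, and an opening affects $O(\log T)$ nodes.

Algorithm 1 obtains a candidate by combining the $O(\log T)$ nodes that cover $[1,t]$. For Algorithm 2, store also
$$R=\sum_l\frac{a_l}{\pi(v_l)}+\sum_{l<m}\left(\frac{a_{l+1}}{\pi(v_l)}+\frac{a_l}{\pi(v_{l+1})}\right).$$
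This sum is additive under concatenation, apart from one junction term. A vertex can thus be sampled by one descent of the tree. Since $L\ge T$, the total is $O(TK\log K+L\kappa^3\log T)$.

## Appendix C. Lower Bounds

Each construction contains a chain of links, one of which is missing. A decoder designed for the input examines only the missing link. A general decoder must search for it.

**Lemma 6.** *Let $J$ index disjoint boxes of $q$ items each. Let $h$ mark one item in each box. Let $G(h)$ be the resulting input, and $G(h,i)$ the input with the mark of box $i$ erased. Assume the following.*

- *All these inputs have the same deficits.*
- *Each edge is attached to at most one item, and its cost depends on the marks only through whether that item is marked. Reading the edge* inspects *the item.*
- *On $G(h)$, every decoder inspects all marked items.*

*Choose $h$ and $I\in J$ uniformly. If a randomized decoder inspects $q_i$ items of box $i$ on $G(h,I)$, then*
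$$\mathbb E\sum_{i\in J}q_i^p\ \ge\ \frac{|J|-1}{2}\Bigl(\frac q3\Bigr)^p .$$

**Proof** It suffices to treat deterministic decoders. On $G(h)$, let $X_i$ count the distinct items of box $i$ inspected up to and including the marked one.

The vector $X$ allows the run to be replayed, so it determines $h$. The map $h\mapsto X$ is therefore a bijection onto $\{1,\dots,q\}^J$, and the $X_i$ are independent and uniform.

The run on $G(h,I)$ agrees with the run on $G(h)$ until the marked item of box $I$ is inspected. Thus $q_i\ge X_i$ for every box whose mark is found earlier. Averaging over $I$ gives at least
$$\frac1{|J|}\sum_{i<i'}\min(X_i,X_{i'})^p .$$
Finally, $\mathbb E\min(X_i,X_{i'})=\sum_{j=1}^q(j/q)^2\ge q/3$, and Jensen's inequality completes the proof. ∎

**The construction.** Fix $m\ge10$, $A>0$ and $b\ge0$. Fix integers $q\ge k\ge1$ with $(k+q)^p\ge mk^p$. Put
$$\eta=\frac A{100m},\qquad g=A+\frac{4A}{3(m-1)},\qquad M=3A+2b .$$

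There are $m$ *gate* layers. Between consecutive gates lies a *corridor* of two layers, so $T=3m-2$.

A gate contains a *main* vertex of deficit zero, $k-1$ *idle* vertices of arbitrary deficits, and a *crowd* of $q$ vertices with deficits within $\eta$ of $A$. A corridor layer contains a main vertex of deficit at most $\eta$ and a *side* vertex with deficit within $\eta$ of $b$.

One vertex of each crowd is marked. The edge costs are:

- $\eta$ between the main vertex of a gate and an adjacent main vertex;
- $g+2b$ between the two main vertices of a corridor;
- $\eta$ between the two side vertices of a corridor;
- $\eta$ between a marked vertex and an adjacent side vertex;
- $M$ on all other edges.

The boxes are the crowds of the gates in $J=\{i:2m/5\le i\le3m/5\}$, so $|J|\ge\lfloor m/5\rfloor\ge2$. The marks in the other gates are fixed.

**Lemma 7.** *On every $G(h,I)$ we have $\mathrm{OPT}\le40q^p$. Every randomized decoder pays $\Omega(mq^p)$ on average over $h$ and $I$.*

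**Proof** On $G(h,I)$, let $O$ contain everything except the crowds of the gates other than $I$. We show that every path has optimistic cost at least the cost of the main path.

First use *nominal* values. Give crowd vertices deficit $A$, side vertices deficit $b$ and main vertices deficit $0$, and replace the edge costs $\eta$ by $0$. This changes the cost and the optimistic cost of any path by at most $6m\eta=0.06A$.

Charge each corridor with its two vertices and its inner edge. Charge each gate with its vertex and its incident edges. The main path is charged $g+2b$ per corridor and nothing at the gates. Compared with it:

- A corridor crossed on both side vertices saves $g$. Call it a side corridor.
- A corridor crossed on one side vertex and one main vertex loses at least $A$.
- A gate loses at least $A$ if its vertex is not main, or if it adjoins a side corridor.
- Gate $I$ loses at least $M$ if it adjoins a side corridor, since it is entirely open and has no mark.

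No other part of the path saves anything.

A maximal run of $j$ side corridors adjoins $j+1$ gates, and different runs adjoin different gates. If the run avoids gate $I$, then $j\le\max(I-2,\,m-I-1)\le\frac35(m-1)$. Its net loss is at least
$$(j+1)A-jg=A-\frac{4Aj}{3(m-1)}\ \ge\ \frac A5 .$$
If the run adjoins gate $I$, its net loss is at least $M-4A/3\ge A$.

Every path other than the main one thus loses at least $A/5$ nominally. This exceeds the combined error $0.12A$. The main path is therefore optimal, and Lemma 3 gives
$$\mathrm{OPT}\le mk^p+(k+q)^p+2m\cdot2^p\le10(k+q)^p\le40q^p .$$

On $G(h)$, the path through all marked and side vertices nominally saves $(m-1)g-mA=A/3$. It is therefore cheaper than the main path. A path that misses the marked vertex of a gate $i\in J$ has the same cost as on $G(h,i)$, so it is not cheaper than the main path.

Hence every optimal path on $G(h)$ contains all the marked vertices of $J$. By Lemma 1 every decoder inspects them, and Lemma 6 applies. ∎

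**Proof of Theorem 3(b)** If $\chi<1000$, the claim is trivial. Otherwise let $k<k'$ attain the crowding, and put
$$m=\lfloor\chi/100\rfloor,\qquad q=k'-k,\qquad A=c_{k'},\qquad b=c_2 .$$
Gates carry the first $k'$ deficits of the profile, with ranks $k+1,\dots,k'$ as the crowd. Corridor layers carry the first two deficits.

The crowd deficits lie within $A/\chi\le\eta$ of $A$. Also $(k'/k)^p\ge\chi$, which gives $q\ge k$ and $(k+q)^p\ge mk^p$. By Lemma 7, some $G(h,I)$ has ratio $\Omega(m)=\Omega(\chi)$. ∎

**Proof of Theorem 4(b)** For bounded $\rho$ the claim is trivial. Otherwise take the largest $m$ with $600m\ln(4m^2)\le\rho$, so that $m=\Theta(\rho/\log\rho)$. Put $k=1$, $q=m$, $b=0$ and $A=\Delta/3$. All edge costs are then at most $\Delta$.

Give crowd vertices the unperturbed weight $-A$, and all other vertices weight $0$. There are at most $2m^2$ vertices. With probability at least
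$$1-2m^2e^{-\rho/(600m)}\ \ge\ \tfrac12,$$
no perturbation exceeds $\eta/2$ in absolute value. The deficits then meet the requirements of the construction.

The edge costs do not depend on the noise. By Lemma 7, the ratio averaged over the noise, $h$ and $I$ is $\Omega(m)$. Some fixed pair $(h,I)$ attains at least this average. ∎

**Proof of Theorem 5(b)** Take $T=2K$ and let all deficits be zero. Each layer has one main vertex and $K-1$ side vertices. Edges between main vertices cost $2$, and edges between a main and a side vertex cost $2T$.

Box $i$ consists of the $q=(K-1)^2$ side edges between layers $2i-1$ and $2i$. Its marked edge costs $1$ and its other edges cost $2T$. All remaining side edges cost $1$.

On $G(h)$, the unique optimal path costs $T-1$ and uses all marked edges. By Lemmas 1 and 6, with $p=1$, every randomized decoder reads $\Omega(K^3)$ edges on average on $G(h,I)$.

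On $G(h,I)$, the main path costs $2(T-1)$. Every other path uses an edge of cost $2T$ that either joins a main and a side vertex or lies in box $I$. A decoder can read these $O(K^2)$ edges and the main path, stop if their costs are as expected, and read everything otherwise. The ratio is therefore $\Omega(K)$. ∎
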